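# One-Pass Boosting with a $1-1/e$ Fraction of the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a booster can be if it reads its $n$ base classifiers only once, when $k$ unknown ones among them have advantage $\gamma$ and err independently. The best error rate that this assumption supports is $e^{-ck+o(k)}$, where $c=\frac12\ln\frac1{1-4\gamma^2}$.

We first give an algorithm that makes one pass in random order and achieves error $\exp(-(1-1/e-\epsilon)ck)$. It computes $O(n)$ weighted errors and stores $O(k)$ base classifiers. For small $\epsilon$ the exponent exceeds $1.26\gamma^2k$, whereas the previous one-pass analysis gives $\gamma^2k/512$.

We then show that $1-1/e$ is the best factor valid for all $\gamma$, among algorithms that keep a bounded pool of base classifiers. For a worst-case order, the best exponent for such algorithms drops to $\Theta(\sqrt k)$.

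## 1 Introduction

A boosting algorithm assembles a weighted vote by repeatedly reweighting the data and adding a base classifier that does well under the new weights. With a large and unstructured set of base classifiers, the search for the next voter dominates the running time. It is then natural to read the set only once, and to ask how much accuracy this costs.

The "diverse base classifiers" framework of Dasgupta and Long [5] makes the question precise. Among the $n$ base classifiers is an unknown set $G$ of $k$ that err independently, each with probability at most $\frac12-\gamma$. The others are arbitrary. A majority vote over $G$ has error at most $e^{-ck}$, where
$$c=\tfrac12\ln\frac{1}{1-4\gamma^2}.$$
No larger exponent can be guaranteed. Indeed, if there are no other base classifiers, and the errors have probability exactly $\frac12-\gamma$ and are independent of a uniform label, then majority is the Bayes rule and its error is $e^{-ck-O(\log k)}$.

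Dasgupta and Long obtained error $\exp(-\Omega(\gamma^2k))$ by searching all the base classifiers in every round. Barutcuoglu, Long and Servedio [2, Theorem 5] obtained a bound of the same form in one randomly ordered pass, for constant $\gamma$ and with failure probability $2^{-\Omega(k)}$. Their proof gives the exponent $\gamma^2k/512$, and we know of no later improvement. This is at most $1/1024$ of $ck$, and the fraction tends to zero as $\gamma\to\frac12$.

**Contributions.** In Section 2 we raise the one-pass exponent to $(1-1/e-\epsilon)ck$, for all constants $\gamma$ and $\epsilon$. The assumptions are those of [2]. The bounds of $O(n)$ weighted-error computations, $O(k)$ stored classifiers and failure probability $2^{-\Omega(k)}$ are also retained, though with large constants. Unlike the algorithm of [2], ours stores some classifiers for later use and revises its voting weights.

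In Section 3 we consider algorithms that keep a bounded pool of base classifiers, know their joint distribution exactly, and may combine them by any rule. When $\gamma$ is close to $\frac12$, no such algorithm guarantees the exponent $(1-1/e+\epsilon)ck$, even with a pool of size $\Omega(n/k^2)$. Thus $1-1/e$ is the optimal factor independent of $\gamma$. The optimal factor for each individual $\gamma$ remains open. We also show that the random order is essential: for every fixed $\gamma$, the optimal exponent in a worst-case order is $\Theta(\sqrt k)$.

Several ingredients come from earlier work. We use the exponential loss of AdaBoost [7], with a step that scales back the vote as in AdaBoost.S of Mukherjee, Rudin and Schapire [10]. Solving a problem on a sample and then collecting the few violators of the solution goes back to Clarkson [4], and Bernstein [3] uses this idea in random-order streams.

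The factor $1-1/e$ is also optimal for cardinality-constrained monotone submodular maximization in random-order streams [1, 9]. As in those papers, we cut the stream into random windows and reconsider stored items. Their theorems do not apply here, because a classifier that is useless alone can be valuable next to others. Our lower bounds use the familiar device of hiding good items among look-alikes [6, 9, 11]. The work lies in making the disguise exact while keeping the errors of $G$ independent.

## 2 A larger exponent with diverse base classifiers

Let $H$ be a set of $n$ base classifiers from $X$ to $\{-1,1\}$, let $\mathcal D$ be a distribution on $X\times\{-1,1\}$, and let $0<\gamma<\frac12$.

**Definition 1 ([5])** *A set $G$ of classifiers is* diverse and $\gamma$-good *for $\mathcal D$ if its members err mutually independently under $\mathcal D$, each with probability at most $\frac12-\gamma$.*

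Put $\alpha=\frac12\ln\frac{1+2\gamma}{1-2\gamma}$. Then $\tanh\alpha=2\gamma$ and $c=\ln\cosh\alpha=\int_0^\alpha\tanh t\,dt$. Concavity of $\tanh$ on $[0,\infty)$ gives
$$c\ge\alpha\gamma\ge2\gamma^2.\tag{1}$$
For a bounded function $f:X\to\mathbb R$ and a distribution $Q$, define
$$\mathrm{edge}(Q,f)=\mathbf E_Q[yf(x)],\qquad \Phi(f)=-\ln\mathbf E_{\mathcal D}[e^{-yf(x)}],\qquad \mathcal D_f(x,y)=e^{\Phi(f)-yf(x)}\mathcal D(x,y).$$
The error of $\mathrm{sgn}(f)$ under $\mathcal D$ is at most $e^{-\Phi(f)}$.

As in [2], the algorithm is given $k$ and $\gamma$ and computes expectations exactly. An *evaluation* is the computation of one expectation or one reweighting. It takes $O(m)$ time if $\mathcal D$ is supported on $m$ examples.

**Adding a voter.** The vote $f$ starts at $0$ and is changed only by the routine Add. The routine has parameters $\tau>0$ and $K\ge\Delta>0$, from which we define $M=\lceil2K/\tau^2\rceil$ and $B=M\tau$. A classifier $h$ is *useful* if $\mathrm{edge}(\mathcal D_f,h)>\tau$ for the current $f$. The call $\mathrm{Add}(h)$ is made only for useful $h$, and does the following.

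- Replace $f$ by $f+\tau h$.
- While $\Phi(f)<K$ and $\mathrm{edge}(\mathcal D_f,f)<-\Delta$, replace $f$ by $(1-\Delta/B^2)f$.
- If $\Phi(f)\ge K$, halt the whole algorithm and output $\mathrm{sgn}(f)$.

**ScoutBoost.** Given $0<\epsilon\le\frac12$, set $L=\lceil7/\epsilon\rceil$, $\eta=1/L$, and
$$\tau=\frac{\eta\gamma}2,\quad \Delta=\eta ck,\quad K=\Big(1-\frac1e-7\eta\Big)ck,\quad T=\Big\lceil\frac{8M}\tau\Big\rceil,\quad \rho=\frac\eta{LT},\quad \theta=\frac{\eta\tau k}2.$$
Since $\eta\le1/14$, we have $K\ge ck/8\ge\Delta$. By (1), we also have $M\ge k$.

1. Place each base classifier independently in one of $LT$ *batches*, each with probability $\rho$, or in one of $L$ *segments*, each with probability $(1-\eta)/L$. Order each batch and segment randomly. Set $f=0$ and $S=\emptyset$.

2. For each phase $j=1,\dots,L$:

   (a) For each round $t=1,\dots,T$, let $Q_{j,t}=\mathcal D_f$. Test the members of batch $(j,t)$ and $\lceil|S|/\theta\rceil$ independent uniform draws from $S$. If any is useful, put the first useful one, $h$, in $S$ and call $\mathrm{Add}(h)$.

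   (b) Form $P_j=\frac1T\sum_tQ_{j,t}$. Say that $P_j$ *flags* $h$ if $\mathrm{edge}(P_j,h)>2\tau$.

   (c) Read segment $j$. Put in $S$ each of its members that is flagged by at least one of $P_1,\dots,P_j$.

3. If no call to Add has halted the algorithm, abort.

Step 1 amounts to cutting a uniformly random ordering of $H$ into pieces with multinomial lengths. ScoutBoost therefore makes one pass in random order.

The batches ensure that each $P_j$ flags only $O(k)$ unread classifiers. On the other hand, until the target $K$ is reached, each $P_j$ must flag more than $k/e$ members of $G$ that have not been stored. Flagged classifiers are stored as they arrive, so the number of members of $G$ ever flagged grows geometrically. It would exceed $k$ before the pass ends.

We use two facts from Hoeffding [8]. First, if $|V|\le b$, then $\mathbf E[e^{-V}]\le e^{-\mathbf E[V]+b^2/2}$. Second, a sum of $m$ independent $[0,1]$-valued variables exceeds its mean by $t$ or more with probability at most $e^{-2t^2/m}$, and the same bound holds for deviations below the mean.

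Our first lemma is an instance of the Gibbs variational inequality. It is the only place in this section where diversity is used.

**Lemma 2** *If $G$ is diverse and $\gamma$-good for $\mathcal D$, then for every bounded $f$ and every $A\subseteq G$,*
$$c|A|\le\Phi(f)-\mathrm{edge}(\mathcal D_f,f)+\alpha\sum_{g\in A}\mathrm{edge}(\mathcal D_f,g).$$

**Proof:** Each $g\in G$ has $\mathbf E_{\mathcal D}[e^{-\alpha yg(x)}]\le(\frac12+\gamma)e^{-\alpha}+(\frac12-\gamma)e^\alpha=e^{-c}$. Let $u=\alpha\sum_{g\in A}g$. Independence and Jensen's inequality give
$$e^{-c|A|}\ge\mathbf E_{\mathcal D}[e^{-yu(x)}]=e^{-\Phi(f)}\,\mathbf E_{\mathcal D_f}[e^{y(f-u)(x)}]\ge\exp\big(-\Phi(f)+\mathrm{edge}(\mathcal D_f,f-u)\big).$$
Taking logarithms proves the lemma. $\square$

**Lemma 3** *Add is called at most $M$ times, and an $M$th call halts the algorithm. There are at most $\lceil2KB^2/\Delta^2\rceil$ scaling steps in total. If $G$ is diverse and $\gamma$-good, then initially, and after each call that does not halt, every $A\subseteq G$ satisfies*
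$$c|A|\le K+\Delta+\alpha\sum_{g\in A}\mathrm{edge}(\mathcal D_f,g).\tag{2}$$

**Proof:** If $|u|\le b$ everywhere, then
$$\Phi(f+u)-\Phi(f)=-\ln\mathbf E_{\mathcal D_f}[e^{-yu(x)}]\ge\mathrm{edge}(\mathcal D_f,u)-b^2/2.$$
So adding $\tau h$ for a useful $h$ raises $\Phi$ by at least $\tau^2/2$.

Since $B^2\ge2K>\Delta$, the scaling factor lies in $(0,1)$. Hence $|f|\le B$ throughout the first $M$ calls. Taking $u=-(\Delta/B^2)f$ and $b=\Delta/B$ shows that each scaling step in these calls raises $\Phi$ by at least $\Delta^2/(2B^2)$. Both counts follow, because $\Phi$ starts at $0$ and the algorithm halts once $\Phi\ge K$.

Initially, and after a call that does not halt, $\Phi(f)<K$ and $\mathrm{edge}(\mathcal D_f,f)\ge-\Delta$. Lemma 2 then gives (2). $\square$

With unrestricted access to $H$, Lemma 3 already gives the exponent $(1-\epsilon)ck$. Take $K=(1-\epsilon)ck$, $\Delta=\epsilon ck/4$ and $\tau=\epsilon\gamma/4$. By (1) and (2) with $A=G$, some member of $G$ is useful at every step until the algorithm halts. Our main theorem shows how much of this exponent a single pass retains.

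**Theorem 4** *Suppose $H$ contains a set $G$ of $k$ classifiers that is diverse and $\gamma$-good for $\mathcal D$. Let $0<\epsilon\le\frac12$ and $L=\lceil7/\epsilon\rceil$. With probability at least $1-L^2e^{-2k/L^4}$, ScoutBoost outputs a weighted majority vote whose error under $\mathcal D$ is at most*
$$\exp\big(-(1-1/e-\epsilon)\,ck\big)=(1-4\gamma^2)^{(1-1/e-\epsilon)k/2},$$
*while storing $O(k)$ base classifiers and making at most $Ln+O(k)$ evaluations. The hidden constants are polynomial in $1/\epsilon$, $1/\gamma$ and $c$.*

**Proof:** Let $G^*$ consist of the members of $G$ that are placed in segments. Let $R_i$ consist of the members of $G^*$ that are flagged by $P_i$ and by none of $P_1,\dots,P_{i-1}$, with $R_i=\emptyset$ if $P_i$ is never formed. For $i<j$, let $R_{i,j}$ consist of the members of $R_i$ that lie in segments $i,\dots,j-1$. We need two claims.

**Claim 5** *With probability at least $1-e^{-M/2}$, every $P_j$ that is formed flags at most $2/(\rho\tau)$ of the classifiers that are still unread when it is formed, and at most $\eta k$ of the classifiers that were in $S$ at the start of phase $j$.*

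**Claim 6** *For each $1\le i<j\le L$, with probability at least $1-e^{-2\eta^4k}$,*
$$|R_{i,j}|\ge(j-i)\eta|R_i|-\eta^2k.$$

We first deduce the theorem. By Hoeffding's inequality, $|G\setminus G^*|\le2\eta k$ except with probability $e^{-2\eta^2k}$. Assume this bound and the conclusions of both claims. The probability that any of them fails is at most $(\binom L2+2)e^{-2\eta^4k}\le L^2e^{-2k/L^4}$.

Suppose that the algorithm aborts, so that all of $P_1,\dots,P_L$ are formed. Fix $j$, and let $A$ consist of the members of $G$ that $P_j$ does not flag. Average (2) over the starts of the $T$ rounds of phase $j$. Since $2\tau\alpha\le\eta c$ by (1), we obtain
$$c|A|\le K+\Delta+2\tau\alpha k\le(1-1/e-5\eta)ck.$$
Thus $P_j$ flags at least $(1/e+5\eta)k$ members of $G$. At least $(1/e+2\eta)k$ of these are in $G^*$ and were not in $S$ at the start of phase $j$. They all belong to $R_1\cup\dots\cup R_j$.

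The sets $R_{i,j}$ with $i<j$ are disjoint subsets of the same union, and their members were in $S$ at the start of phase $j$. Writing $z_j=|R_1|+\dots+|R_j|$, we conclude that
$$z_j\ge\Big(\frac1e+2\eta\Big)k+\sum_{i<j}\big((j-i)\eta|R_i|-\eta^2k\big)\ge\Big(\frac1e+\eta\Big)k+\eta\sum_{i<j}z_i.\tag{3}$$
By induction, $z_j\ge(1/e+\eta)(1+\eta)^{j-1}k$. Since $(1+\eta)^{L+1}\ge e$ and $\eta<e-2$,
$$z_L\ge\frac{1+e\eta}{(1+\eta)^2}\,k>k.$$
This is impossible. So the algorithm halts with $\Phi(f)\ge K\ge(1-1/e-\epsilon)ck$, which gives the error bound.

It remains to count resources. Each of $M$, $B$, $T$ and $1/\rho$ is $O(k)$. A classifier stored in Step 2(c) is flagged by some $P_i$ that was formed before the classifier was read. Claim 5 therefore gives $|S|\le M+2L/(\rho\tau)=O(k)$.

Reading a classifier costs at most $L$ evaluations. The draws from $S$ cost at most $LT\lceil|S|/\theta\rceil=O(k)$ in total. Each round and each change of $f$ needs $O(1)$ further evaluations, and by Lemma 3 there are $O(k)$ changes of $f$. (Theorem 4) $\square$

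**Proof of Claim 5:** Call a round *crowded* if, at its start, at least $1/\rho$ unread classifiers are useful or at least $\theta$ members of $S$ are useful. Given the past, the unread classifiers belong to the current batch independently, each with probability at least $\rho$. So in the first case the batch misses all useful classifiers with probability at most $(1-\rho)^{1/\rho}\le1/e$. In the second case the draws miss them with probability at most $(1-\theta/|S|)^{|S|/\theta}\le1/e$.

Let $Y_i=1$ if the $i$th crowded round calls Add or if there is no $i$th crowded round, and let $Y_i=0$ otherwise. Given its predecessors, each $Y_i$ equals $1$ with probability at least $\frac12$. Hence $Y_1+\dots+Y_{4M}$ stochastically dominates a binomial variable with parameters $4M$ and $\frac12$. If there are $4M$ or more crowded rounds, this sum is at most $M$ by Lemma 3. That event has probability at most $e^{-M/2}$.

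Assume now that fewer than $4M\le\tau T/2$ rounds are crowded. The edge of a classifier never exceeds $1$. So a classifier flagged by $P_j$ is useful in more than $\tau T$ rounds of phase $j$, and more than $\tau T/2$ of these are uncrowded. Count the pairs consisting of an uncrowded round of phase $j$ and a classifier useful in it. This shows that $P_j$ flags at most $(T/\rho)/(\tau T/2)=2/(\rho\tau)$ classifiers that were unread in all $T$ rounds. It also shows that $P_j$ flags at most $2\theta/\tau=\eta k$ classifiers that were in $S$ in all $T$ rounds. $\square$

**Proof of Claim 6:** Condition on the contents and internal order of all batches, and on the random numbers used for the draws from $S$. We may suppose that the draws refer to a fixed enumeration of $H$, so that they depend on $S$ only as a set. The segment numbers of the remaining classifiers are then independent and uniform on $\{1,\dots,L\}$.

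Simulate the algorithm, looking up the segment number of such a classifier only when it is first flagged. This is possible because, whatever its segment, it has no effect on the run before it is flagged. In this simulation $R_i$ is determined before the segment number of any of its members is looked up. Given $R_i$, the variable $|R_{i,j}|$ is therefore binomial with parameters $|R_i|\le k$ and $(j-i)\eta$. Hoeffding's inequality completes the proof. $\square$

## 3 No factor above $1-1/e$ holds for every advantage

A lower bound must limit what is retained, since otherwise an algorithm could store all of $H$.

**Pool algorithms.** A *pool algorithm of capacity $s$* is given $n$, $k$ and $\gamma$, and keeps a pool of at most $s$ base classifiers. When a classifier arrives, the algorithm is told the exact joint distribution of the label and the predictions of the new classifier and the pool members. This is its only access to the classifiers and to $\mathcal D$. It then decides which of these classifiers to keep, and a discarded classifier cannot be recovered.

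The algorithm may be randomized, has unlimited computing power, and remembers everything it was told. It outputs any function of the predictions of its final pool. The algorithm of [2, Section 2] is a pool algorithm of capacity $O(k)$. So is ScoutBoost, if it is made to abort when $S$ exceeds the size bound in Theorem 4.

### 3.1 Sources with decoys

In both of our sources, an instance is the list of the $n$ predictions. The label is uniform and independent of which classifiers err, so it suffices to describe the errors. Let $\delta=\frac12-\gamma$.

There are $k'\ge k$ *good* classifiers, whose error indicators $\xi_g$ are independent with mean $\delta$. There is also a hidden state $Z$, which has finite range and is correlated with $\xi$. The remaining classifiers are *decoys*, with $N$ decoys of each of several *types*. Given $(Z,\xi)$, the decoys err independently, each with a probability determined by $Z$ and its type. The label is independent of $Z$ and the errors jointly.

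The order is generated by independent, continuously distributed arrival times in $(0,1)$. Decoys of one type have identically distributed times.

Fix an integer $L$. Some good classifiers are assigned a type and a *deadline*. The arrival time of such a classifier is distributed like those of the decoys of its type, and precedes the deadline with probability at least $1/L$. When it does, the classifier is *early*. All other good classifiers are *late*. The *checkpoints* are $1/L,2/L,\dots,1$ and the arrival times of the good classifiers.

For an early classifier $g$, let $C_g$ consist of the decoys and late classifiers that arrive before the first checkpoint after $g$. We say that $g$ is *disguised* if replacing it by an additional decoy of its type leaves the joint distribution of the errors of $C_g\cup\{g\}$ unchanged.

**Lemma 7** *For any pool algorithm of capacity $s$, the probability that all early classifiers are disguised and the final pool contains one of them is at most $k'(k'+L)sL/N$.*

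**Proof:** Consider a *shadow run*, with the same coins and arrival times, in which each early classifier is replaced by an additional decoy of its type, called its stand-in. Say that $g$ *lingers* if it is early and its stand-in is in the shadow pool just before some later checkpoint.

Fix a good classifier $g$ that has a type. Condition on its being early, on the coins, on the unordered set of the $N+1$ arrival times of $g$ and the original decoys of its type, and on all other arrival times. Decoys of one type are exchangeable, so this determines the shadow run. In particular, it determines the at most $(k'+L)s$ arrival times of the classifiers held just before the checkpoints other than $g$'s own.

Under this conditioning, the time of $g$ is uniform among those of the $N+1$ times that precede its deadline. Let $V$ be their number. Given only that $g$ is early, $V-1$ is binomial with parameters $N$ and some $p\ge1/L$. Hence $\mathbf E[1/V]\le1/((N+1)p)\le L/N$. So $g$ lingers with probability at most $(k'+L)sL/N$.

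Suppose that no classifier lingers and that all early classifiers are disguised. Each set whose distribution is reported in the shadow run then contains at most one stand-in. If it contains the stand-in of $g$, its other members lie in $C_g$. By induction on time, the real run receives the same reports and makes the same decisions. Its final pool, which is the pool just before checkpoint $1$, contains no early classifier. A union bound over $g$ finishes the proof. $\square$

### 3.2 The construction

The source for random order consists of two independent copies of one block. The block is designed to make (3) nearly tight: by time $t$, about an $e^{t-1}$ fraction of its good classifiers can be recognized.

Let $L\ge9$. A block has $r$ good classifiers. Choose nested sets $U_1\subseteq\dots\subseteq U_{L+1}$ of them, with
$$|U_j|=\lfloor re^{(j-1)/L-1}\rfloor,$$
so that $U_{L+1}$ contains all $r$. For $1\le j\le L$, define
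$$G_j=U_{j+1}\setminus U_j,\qquad d=\Big\lceil\Big(1-\frac1e+\frac2L\Big)r\Big\rceil+1,\qquad \mathcal A_j=\{W\subseteq U_j:\ |W|+r-|U_j|\le d\}.$$
Each $\mathcal A_j$ contains $\emptyset$ and is closed under taking subsets.

For an error pattern $\xi\in\{0,1\}^r$, write $\xi^W=\prod_{w\in W}\xi_w$. A measure $\mu$ on patterns has *profile* $(p_1,\dots,p_L)$ if, at every level $j$,
$$\sum_\xi\mu(\xi)\,(\xi_g-p_j)\,\xi^W=0\qquad\text{for all }g\in G_j\text{ and }W\in\mathcal A_j.\tag{4}$$
Every function of $(\xi_w)_{w\in W}$ is a linear combination of the monomials $\xi^{W'}$ with $W'\subseteq W$. For a probability measure, (4) therefore says that $\xi_g$ has mean $p_j$ and is independent of $(\xi_w)_{w\in W}$, for each $W\in\mathcal A_j$.

**Lemma 8** *Let $\kappa=\delta2^{-2r-1}$. There is a probability measure $\mu$ with profile $(1-\delta,\dots,1-\delta)$, supported on patterns with at most $d$ errors, such that $\mu(\xi^W=1)\ge\kappa^{L-1}2^{-r}$ for every $W\in\mathcal A_L$.*

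**Proof:** Suppose we are given numbers $q_g(E)\in[0,1]$ for $g\in G_j$ and $E\in\mathcal A_j$. Define a probability measure $\nu_j$ as follows. The set $E$ of errors within $U_j$ is uniform on $\mathcal A_j$. Given $E$, the other coordinates are independent, with mean $q_g(E)$ for $g\in G_j$ and mean $1-\delta$ outside $U_{j+1}$. Under $\nu_j$ there are at most $d$ errors, and (4) holds with $p_i=1-\delta$ at every level $i>j$.

By downward induction we construct measures $\mu_j$ that satisfy (4), with $p_i=1-\delta$, at all levels $i\ge j$. Let $\mu_L=\nu_L$, with all $q_g(E)=1-\delta$. For $j<L$, let $\mu_j=(1-\kappa)\nu_j+\kappa\mu_{j+1}$. Only level $j$ needs attention.

For $g\in G_j$ and $W,E\in\mathcal A_j$, put
$$m_g(W)=\mathbf E_{\mu_{j+1}}[(\xi_g-1+\delta)\xi^W],\qquad v_g(E)=\sum_{W\in\mathcal A_j,\,W\supseteq E}(-1)^{|W\setminus E|}m_g(W).$$
Then $|v_g(E)|\le2^r$. Since $\mathcal A_j$ is closed under subsets, inclusion–exclusion gives
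$$\sum_{E\in\mathcal A_j,\,E\supseteq W}v_g(E)=m_g(W).$$
Choose
$$q_g(E)=1-\delta-\frac{\kappa|\mathcal A_j|}{1-\kappa}\,v_g(E).$$
The last term has magnitude at most $2\kappa4^r=\delta$, so $q_g(E)\in[0,1]$. With this choice, $\mathbf E_{\nu_j}[(\xi_g-1+\delta)\xi^W]=-\frac{\kappa}{1-\kappa}m_g(W)$. Hence $\mu_j$ satisfies (4) at level $j$.

Take $\mu=\mu_1$. Then $\mu\ge\kappa^{L-1}\nu_L$, and $\nu_L(\xi^W=1)\ge1/|\mathcal A_L|\ge2^{-r}$ for every $W\in\mathcal A_L$. $\square$

Next we fit $\mu$ inside the product measure $\pi$, under which the $r$ coordinates are independent with mean $\delta$.

**Lemma 9** *Let $\omega=\delta^{d+L}2^{-r-1}$. Then $\pi$ is a sum of $L+2$ nonnegative measures, each with a profile in $[0,1]^L$. One of them is $\omega\mu$. Another has profile $(\delta,\dots,\delta)$ and is at least $\pi/2$ pointwise.*

**Proof:** For $1\le j\le L$, define a probability measure $\lambda_j$ as follows. The coordinates in $U_j$ are distributed as under $\mu$. Those in $G_j$ are $0$. The rest have mean $\delta$ and are independent of one another and of the coordinates in $U_j$. The profile of $\lambda_j$ has entries $1-\delta$ before position $j$, entry $0$ at position $j$, and entries $\delta$ after it.

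Define weights downward from $j=L$ by
$$\delta\,\omega_j=(1-2\delta)\Big(\omega+\sum_{i>j}\omega_i\Big),$$
and let $\sigma=\omega\mu+\sum_j\omega_j\lambda_j$. For $g\in G_j$ and $W\in\mathcal A_j$, the measures $\lambda_i$ with $i<j$ contribute nothing to the following sum, so
$$\sum_\xi\sigma(\xi)(\xi_g-\delta)\xi^W=\Big((1-2\delta)\Big(\omega+\sum_{i>j}\omega_i\Big)-\delta\,\omega_j\Big)\mathbf E_\mu[\xi^W]=0.$$
Thus $\sigma$ has profile $(\delta,\dots,\delta)$, and so does $\pi-\sigma$.

The total mass of $\sigma$ is $\omega((1-\delta)/\delta)^L\le\omega\delta^{-L}$. On any set of coordinates, a pattern with at most $d$ errors has $\pi$-probability at least $\delta^d2^{-r}$. Hence $\mu\le\delta^{-d}2^r\pi$. The same bound holds for each $\lambda_j$, which has at most $d$ errors in $U_{j+1}$ and is a product with $\pi$ on the other coordinates. Therefore $\sigma\le\omega\delta^{-d-L}2^r\pi=\pi/2$. The required decomposition is
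$$\pi=\omega\mu+\sum_j\omega_j\lambda_j+(\pi-\sigma).\qquad\square$$

The hidden state of a block records which of these $L+2$ measures produced $\xi$. We call the state *bad* for $\omega\mu$ and *ordinary* for $\pi-\sigma$. A block has $L$ types of decoy. A decoy of type $j$ errs with probability equal to the $j$th entry of the profile of the block's state.

### 3.3 Base classifiers in random order

**Theorem 10** *For every $\epsilon>0$ there is a $\gamma_0<\frac12$ with the following property. For all $\gamma\in[\gamma_0,\frac12)$, all sufficiently large $k$ and all $s\ge1$, there is a source with $n=O_\epsilon(k^2s)$ base classifiers, $k$ of which are diverse and $\gamma$-good, on which every pool algorithm of capacity $s$ has error at least*
$$\exp\big(-(1-1/e+\epsilon)\,ck\big)$$
*with probability at least $0.99$ over its coins and a uniformly random order.*

**Proof:** Let $L=\max\{9,\lceil4/\epsilon\rceil\}$, and choose $\gamma_0$ so that $c\ge3L^2$ for $\gamma\ge\gamma_0$. Take two independent blocks with $r=\lceil k/2\rceil$, each with its own decoy types, and a common label. All arrival times are uniform on $(0,1)$, so the order is uniformly random. In each block, the members of $G_j$ get that block's type $j$ and deadline $j/L$. The members of $U_1$ get no type.

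In one block, let $W_j$ be the set of late classifiers that arrive before time $j/L$. Then $W_j\subseteq U_j$, and
$$\mathbf E|W_j|=\frac1L\sum_{i\le j}|U_i|\le r\int_0^{j/L}e^{t-1}dt=re^{j/L-1}-\frac re.$$
Also $|U_j|\ge re^{j/L-1}-r/L-1$. It follows that $\mathbf E|W_j|+r-|U_j|\le d-r/L$. By Hoeffding's inequality, $W_j\in\mathcal A_j$ for all $j$ in both blocks, except with probability $2Le^{-2r/L^2}$.

On this event every early classifier is disguised. To see this, let $g\in G_j$ be early. The good classifiers of its block in $C_g$ form a subset of $W_j$. Given the hidden states, (4) shows that $\xi_g$ is independent of their errors and has the same mean as the error of a decoy of type $j$. Given the hidden states, the decoys and the other block are independent of this block's pattern $\xi$. So replacing $g$ by a decoy changes nothing.

Take $k$ large and $N=O_\epsilon(k^2s)$ large enough. By Lemma 7, with probability at least $0.99$ the final pool consists of decoys, a set $W\in\mathcal A_L$ from the first block, and a set $W'\in\mathcal A_L$ from the second. Fix such a pool, and consider two disjoint events about a random example:

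- $F_1$: the first block is bad and all of $W$ err, while the second block is ordinary and all of $W'$ are correct.
- $F_2$: the first block is ordinary and all of $W$ are correct, while the second block is bad and all of $W'$ err.

Decoys err with probability $1-\delta$ in a bad block and $\delta$ in an ordinary block. So the pool's error vector given $F_2$ is distributed as the complement of its error vector given $F_1$. Its predictions given $F_1$ and label $y$ are therefore distributed as its predictions given $F_2$ and label $-y$. For any function of these predictions, the conditional error rates on $F_1$ and $F_2$ sum to $1$.

By Lemmas 8 and 9, the error of the output is at least
$$\min_i\mathbf{Pr}[F_i]\ge\omega\kappa^{L-1}2^{-r}\cdot2^{-r-1}\ge\delta^{d+2L}\,2^{-4rL}.$$
Since $e^{-2c}=4\delta(1-\delta)$, we have $\ln(1/\delta)\le2c+2$. For large $k$ we also have $d+2L\le(1-1/e+3/L)k/2\le k/2$ and $4r\ln2\le2k$. The negative logarithm of the error is thus at most
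$$(1-1/e+3/L)ck+k+2kL\le(1-1/e+4/L)ck\le(1-1/e+\epsilon)ck.\qquad\square$$

### 3.4 Base classifiers in a worst-case order

Lemmas 3 and 7 also determine what is possible when the order cannot be randomized. For each fixed $\gamma$, the best exponent is $\Theta(\sqrt k)$.

**Theorem 11** *Let $0<\gamma<\frac12$ and $k\ge1$.*

*(a) There is a deterministic pool algorithm of capacity $\lfloor\sqrt k\rfloor$ that has error at most $\exp(-\gamma^2\lfloor\sqrt k\rfloor/8)$ in every order, whenever $H$ contains $k$ diverse and $\gamma$-good classifiers.*

*(b) For every $s\ge1$ there is such a source with $n=O(k^3s)$ on which every pool algorithm of capacity $s$ has, for some order, error at least $\exp(-(2\alpha+2)\lceil\sqrt k\rceil)$ with probability at least $0.99$.*

**Proof:** (a) Let $\tau=\gamma/2$ and $K=\Delta=\gamma^2\lfloor\sqrt k\rfloor/8$, so that $M=\lfloor\sqrt k\rfloor$. Call Add on each classifier that is useful when it arrives, and discard the others.

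Suppose that no call halts. Then there are at most $M-1$ calls, and they divide the pass into at most $M$ stretches in which $f$ is constant. Let $A$ be the set of members of $G$ discarded in one stretch. By (1) and (2),
$$c|A|\le2K+\alpha\tau|A|\le2K+c|A|/2,$$
so $|A|\le4K/c\le M/4$. Hence $k\le M-1+M^2/4<M^2\le k$, a contradiction.

(b) Let $L=\lceil\sqrt k\rceil$, and take $L$ groups $G_1,\dots,G_L$ of $L$ good classifiers each. Let $\pi$ be the product measure with means $\delta$ on their error patterns. For $1\le i\le L$, put
$$\omega_i=2^{-i}e^{-2\alpha L},\qquad q_i=\frac12+\frac\gamma{\omega_i}\sum_{l>i}\omega_l\in\Big[\frac12,\frac12+\gamma\Big].$$
Let $\lambda_i$ be the product measure with means $q_i$ on $G_i$ and $\delta$ elsewhere. Since $q_i/\delta\le e^{2\alpha}$ and $q_i\ge\delta$, we have $\lambda_i\le e^{2\alpha L}\pi$. Hence $\sum_i\omega_i\lambda_i<\pi$ pointwise.

Define the hidden state by $\mathbf{Pr}[Z=i,\xi]=\omega_i\lambda_i(\xi)$ for $1\le i\le L$, and assign the rest of $\pi$ to $Z=0$. A decoy of type $j$ errs with probability $\mathbf{Pr}[\xi_g=1\mid\min\{Z,j\}]$ for $g\in G_j$. By symmetry this does not depend on the choice of $g$. It equals $\frac12$ when $Z\ge j$, because
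$$\mathbf{Pr}[\xi_g=1,\ Z\ge j]=\omega_jq_j+\delta\sum_{l>j}\omega_l=\frac12\sum_{l\ge j}\omega_l.$$

Give the members of $G_j$ type $j$ and deadline $j/L$. Let all classifiers of type $j$ arrive uniformly in $((j-1)/L,\,j/L)$. Every good classifier is then early, and for $g\in G_j$ the set $C_g$ contains only decoys of types at most $j$. The error probabilities of these decoys are functions of $\min\{Z,j\}$. Given $\min\{Z,j\}$, the variable $\xi_g$ is therefore independent of their errors and has the same mean as the error of a decoy of type $j$. So $g$ is disguised.

Apply Lemma 7 with $N=100L^3(L^2+L)s$, which gives $n=O(k^3s)$. The final pool contains only decoys with probability at least $0.99$. By averaging, the same is true for some fixed order. When $Z=L$, the predictions of the decoys are fair coins independent of the label. Any function of them thus has error at least $\omega_L/2\ge e^{-(2\alpha+2)L}$. $\square$
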